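\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{On rate optimality in nonparametric instrumental regression\\ when the Hilbert scale is unknown}
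\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Rei\ss\ (2007) found the minimax rate $\delta_n$ for nonparametric instrumental variables (NPIV) regression when the smoothness $r$ and the degree of ill-posedness $a$ are measured in the Hilbert scale of a known operator $B$. They asked whether $B$ can be chosen from the data. We suppose that their conditions hold for an unknown one of $L$ given operators. In the mildly ill-posed Hilbert--Schmidt case, $a>1/2$, the worst-case minimax rate in mean integrated squared error is $\delta_n+\sqrt{\log L/n}$, for $\log L$ up to a power of $n$. A choice among finitely many scales can always be made without loss in the rate if and only if $r\le a+1/2$. In the severely ill-posed case there is no loss. One estimator attains all these rates without knowing the scale, the smoothness, the link function or the conditional expectation operator. For $a<1/2$ we show that the formula fails.
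\end{abstract}

\noindent KEY WORDS: Nonparametric instrumental regression; Hilbert scales; Choice of basis; Adaptation; Minimax lower bound.

\section{Introduction}

Much is now known about convergence rates in nonparametric instrumental variables (NPIV) regression. The results closest to ours are of three kinds: (1) minimax rates over a given smoothness class (Hall and Horowitz (2005), Chen and Rei\ss\ (2007), Chen and Christensen (2018), Meunier, Li, Christensen and Gretton (2024)); (2) data-driven choices of the sieve dimension within a given basis (Johannes and Schwarz (2010), Horowitz (2014), Asin and Johannes (2016), Chen, Christensen and Kankanala (2025)); and (3) model selection and tuning for Tikhonov-type estimators under source conditions (Li, Lan, Syrgkanis, Wang and Uehara (2024), Tan and Syrgkanis (2026)).

In all of this work the scale that measures smoothness is fixed beforehand, by the researcher or by the conditional expectation operator $K$. Chen and Rei\ss\ (2007) generate it by a known operator $B$. They show by examples that a poor choice of $B$ can be costly, and they end with the problem of choosing among several operators $B$ from the data. We know of no earlier solution. In ordinary regression a choice among $L$ estimators costs only $\log L/n$ (Tsybakov (2003)), so one might expect their rate to survive.

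It does not. Suppose that the approximation and link conditions hold for one of $L$ operators, while the others may violate both. Let $r>0$ be the smoothness and $a>1/2$ the degree of ill-posedness. For $1\le L\le n$, and in fact for much larger $L$, we show that the minimax risk for the least favorable collection of operators is of order
\[
n^{-2r/(2r+2a+1)}+\sqrt{\frac{\log L}{n}}.
\]
The case $L=1$ gives the rate in Theorem 5.3 of Chen and Rei\ss\ (2007), here in expectation and with data-driven tuning. Already for $L=2$ the rate stops improving at $n^{-1/2}$, however smooth the structure function is.

Section 2 states the conditions. Section 3 gives the lower bound, which holds for any given $K$ satisfying them, even if $K$ is known. Section 4 constructs an estimator that attains it with $K$ unknown and with only two conditional moments of the errors. The same estimator loses nothing in the severely ill-posed case, or when the bases satisfy a joint inverse inequality. Section 5 gives an example of the latter situation and shows that the formula fails for $a<1/2$. Section 6 lists what remains open. The proofs are in the Appendix.

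Related questions have been studied for inverse problems with a known operator. First, Pensky (2016) and Abramovich, De Canditiis and Pensky (2018) prove oracle inequalities for overcomplete dictionaries. They use preimages of the dictionary under $K^*$, and our test instruments are estimated versions of such preimages. A remainder of order $\sqrt{\log L/n}$ is familiar there as the slow rate of the Lasso. Second, Juditsky and Nemirovski (2021) treat unions of convex sets by pairwise tests and observe that the separation of two sets can dominate the risk. Their risk bounds are given by computation rather than as rates. Third, we borrow several general devices: the selection rule of Birg\'e (2006), the minimum distance rule of Yatracos (1985), and the median of means, used in tournaments by Lugosi and Mendelson (2020).

\section{NPIV models and libraries of Hilbert scales}

We observe independent copies of $(X,Y,W)$, where
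\[
Y=h(X)+U,\qquad \E[U\,|\,W]=0.
\]
Let $\mu$ be a known measure, for example the law of $X$ or Lebesgue measure. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2_\mu$. We also use $\norm{\cdot}$ for operator norms, and $|\cdot|$ for the Euclidean norm. The unknown operator $K:L^2_\mu\to L^2_W$ is $(Kg)(w)=\E[g(X)\,|\,W=w]$, and $\norm{\cdot}_W$ is the norm of $L^2_W$. For each $N$ we are given a vector $p^N(w)\in\R^N$ of instrument functions. The orthogonal projection of $L^2_W$ onto their span is $Q_N$.

\subsection{Regularity conditions}

We normalize the eigenvalues of $B$ to $\nu_k=k$ and identify $B$ with its ordered orthonormal eigenbasis $(u_k)$ of $L^2_\mu$. Let $S_m$ be the span of $u_1,\dots,u_m$ and $\Pi_m$ the projection onto it. A \emph{library} is a list $\cB=(B_1,\dots,B_L)$, possibly with repetitions. The objects belonging to $B_\ell$ are written $S_{\ell,m}$ and $\Pi_{\ell,m}$.

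\begin{assumption}\label{a-basic}
For a known constant $A\ge1$:
\begin{enumerate}
\item[(1)] $X$ has a $\mu$-density bounded by $A$, and $\E[U^2\,|\,W]\le A$;
\item[(2)] for all $N$, $\sup_w|p^N(w)|^2\le AN$ and the eigenvalues of $\E[p^N(W)p^N(W)^\top]$ lie in $[A^{-1},A]$;
\item[(3)] every basis in the library satisfies $\sup_x\sum_{k\le m}u_k(x)^2\le Am$ for all $m$.
\end{enumerate}
\end{assumption}

All libraries below are understood to satisfy (3). The next conditions involve unknown constants $r,R>0$ and $M\ge1$, and an unknown sequence $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ with
\begin{equation}\label{decay}
\lim_{j\to\infty}\sup_k\lambda_{jk}/\lambda_k=0.
\end{equation}

\begin{assumption}[approximation condition]\label{a-approx}
$\norm{h-\Pi_mh}\le R(m+1)^{-r}$ for all $m\ge0$.
\end{assumption}

\begin{assumption}[exact link condition]\label{a-link}
With $\norm{g}_\lambda^2:=\sum_k\lambda_k^2\ip{g}{u_k}^2$, we have $M^{-1}\norm{g}_\lambda\le\norm{Kg}_W\le M\norm{g}_\lambda$ for all $g\in L^2_\mu$.
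\end{assumption}

\begin{assumption}[first stage]\label{a-first}
$\norm{(I-Q_N)K}\le M\lambda_k$ whenever $N\ge Mk$.
\end{assumption}

Let $\cP(B)$ be the class of models satisfying Assumptions \ref{a-basic}--\ref{a-first} for the basis $B$. We put
\[
\cP(\cB):=\bigcup_{\ell}\cP(B_\ell),\qquad
\cR_n(\cP):=\inf_{\hat h}\sup_{\cP}\E\norm{\hat h-h}^2,
\]
where the infimum is over estimators based on $n$ observations. The two leading cases, with their rates for known $B$, are
\[
\begin{array}{lll}
\text{mildly ill-posed:}&\lambda_k=k^{-a},&\delta_n:=n^{-2r/(2r+2a+1)};\\[2pt]
\text{severely ill-posed:}&\lambda_k=\exp(-k^a/2),&\delta_n:=(\log n)^{-2r/a}.
\end{array}
\]
In the first case $K$ is Hilbert--Schmidt exactly when $a>1/2$. The constants $c,C,n_0$, and those implicit in $\asymp$, depend only on the fixed parameters in the hypotheses. They never depend on $n$, $L$ or the library.

\subsection{Relation to the conditions for a known scale}

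Assumptions \ref{a-approx} and \ref{a-link} are the approximation, link and reverse link conditions of Chen and Rei\ss\ (2007), with $\lambda_k^2=\varphi(\nu_k^{-2})$ in their notation. Eigenvalues $\nu_k=k^{1/d}$ are covered by replacing $(r,a)$ with $(r/d,a/d)$. We bound the conditional second moment of $U$, whereas they bound that of $Y$.

Assumption \ref{a-first} makes explicit that the first-stage approximation error is negligible, which their proof also uses. In the mildly ill-posed case that proof needs $\norm{(I-Q_N)Kh}_W\le CN^{-r-a}$ uniformly over the smoothness class. This implies Assumption \ref{a-first} for a suitable $M$. Indeed, if $\norm g\le1$, then $RN^{-r}\Pi_Ng$ satisfies Assumption \ref{a-approx}, and $\norm{K(g-\Pi_Ng)}_W\le MN^{-a}$.

\section{The lower bound}

The link condition determines a basis only up to small rotations. It allows $u_1$ to be turned towards $u_D$ by an angle of order $D^{-a}$. The turned function is as smooth as possible in the new basis. It has moved by $D^{-a}$, while its image under $K$ has moved by only $D^{-2a}$. The following theorem exploits this.

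\begin{theorem}\label{t-lower}
Let $\lambda_k=k^{-a}$ with $a>1/2$. Fix any law of $(X,W)$ and any basis $B_0$ satisfying Assumptions \ref{a-basic} (apart from the bound on $U$), \ref{a-link} and \ref{a-first} with constants $A_0,M_0$. Let $A\ge4A_0$ and $M\ge2M_0$.
\begin{enumerate}
\item[(1)] If $L\ge2$ and $\log L\le n^{1/(4a+1)}$, there is a library $\cB$ of size $L$ such that, for all $r,R>0$,
\[
\cR_n(\cP(\cB))\ge c\sqrt{\log L/n}.
\]
\item[(2)] There is a library $\cB$ of two bases, not depending on $n$, such that for all $r>a$, $R>0$ and $n\ge n_0$,
\[
\cR_n(\cP(\cB))\ge c\,n^{-1/2}(\log n)^{a-r}.
\]
\end{enumerate}
Both bounds hold when the law of $(X,W)$ is known to be the given one. Every basis in these libraries satisfies Assumption \ref{a-link}.
\end{theorem}

\begin{example}\label{ex}
Let $\mu$ be Lebesgue measure on $[0,1]$. Let $B_0=(\chi_k)$ be the Walsh basis, ordered so that $\chi_1=1$ and $\chi_1,\dots,\chi_{2^j}$ span the step functions on the $2^j$ dyadic cells. Let $W=(W',\zeta)$, with $W'$ uniform on $[0,1]$ and $\zeta$ an independent random sign. Let $p^N$ consist of the first $N$ terms of $\chi_1(W'),\zeta\chi_1(W'),\chi_2(W'),\zeta\chi_2(W'),\dots$

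(1) Mildly ill-posed case: draw an independent integer $J\ge0$ with $\PP(J\ge j)=2^{-ja-2}$ for $j\ge1$. Let $X$ share its first $J$ binary digits with $W'$ and have independent fair digits afterwards. The conditional density $f_0$ of $X$ is at least $3/4$. Moreover $K\chi_k=\sigma_k\chi_k(W')$, where $\sigma_1=1$ and $\sigma_k=2^{-ja-2}$ for $2^{j-1}<k\le2^j$, $j\ge1$. The conditions hold for every $a>0$, with $A_0=1$ and $M_0=2^{a+2}$.

(2) Severely ill-posed case: take the conditional density $1+c\sum_{k\ge2}\lambda_k\chi_k(x)\chi_k(w')$ with small $c>0$. The conditions hold with $A_0=1$ and some $M_0=M_0(a)$.
\end{example}

The lower bound of Chen and Rei\ss\ (2007) remains valid under our moment condition.

\begin{lemma}\label{l-classic}
In both cases of Example \ref{ex}, with $A\ge4$ and $M\ge M_0$, we have $\cR_n(\cP(B_0))\ge c\delta_n$ for $n\ge n_0$.
\end{lemma}

\section{An upper bound for the NPIV model}

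\subsection{The estimator}

To lighten notation we suppose that there are four independent subsamples of size $n$. This changes only constants. Their empirical means are $\E^{(1)},\dots,\E^{(4)}$. For $1\le b\le n$, let $\med_b(Z)$ be a median of the means of $Z$ over $b$ disjoint blocks of $\lfloor n/b\rfloor$ observations. We write $s_k(\cdot)$ for the $k$-th singular value, and set
\[
\kappa=\lceil\log n\rceil,\quad \xi=\lceil6\log(nL)\rceil,\quad
\eps=\sqrt{\frac{\log(2L)}{n}},\quad N_k=\kappa k,\quad
\theta_k=8A\sqrt{\frac{N_k\xi}{n}}.
\]
We assume $\xi\le n$. Ties are broken by fixed measurable rules.

\emph{Step 1: the number of instruments.} Define $\hat T_{\ell,k}:L^2_\mu\to\R^{N_k}$ by
\[
\hat T_{\ell,k}\,g=\E^{(1)}\big[p^{N_k}(W)(\Pi_{\ell,N_k}g)(X)\big].
\]
Let $\hat k$ be the least $k\le n$ with $\max_\ell s_k(\hat T_{\ell,k})\le2\theta_k$, or $n$ if there is none. Put $N=N_{\hat k}$, $p=p^N$, $\theta=\theta_{\hat k}$, $\eta=14\theta$ and $\hat T_\ell=\hat T_{\ell,\hat k}$.

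\emph{Step 2: the operator.} For each pair $(\ell,\ell')$ choose unit vectors $q\in\R^N$ and $v\in S_{\ell,N}+S_{\ell',N}$ with $q^\top(\hat T_\ell-\hat T_{\ell'})v=\norm{\hat T_\ell-\hat T_{\ell'}}$. Let $\hat T$ be the one among $\hat T_1,\dots,\hat T_L$ that minimizes
\[
\max_{(q,v)}\big|q^\top\hat T_\ell v-\med_\xi\big(q^\top p(W)v(X)\big)\big|.
\]
The maximum runs over all the chosen pairs, and the medians use the second subsample.

\emph{Step 3: the candidates.} Put $\hat\lambda_m=s_m(\hat T)$, and let $\cM$ be the set of powers of two $m\le N$ with $\hat\lambda_m\ge\kappa\eta$. If $\cM$ is empty, set $\hat h=0$. For $i=(\ell,m)$ with $m\in\cM$, let $\Xi_i$ be the orthogonal projection of $\R^N$ onto $\hat TS_{\ell,m}$. Define the sieve minimum distance estimator
\[
g_i\in\operatorname*{argmin}_{g\in S_{\ell,m},\ \norm g\le n}\big|\Xi_i\,\E^{(3)}[p(W)(Y-g(X))]\big|.
\]

\emph{Step 4: pairwise tests.} Put $\Phi(g,q)=\norm{g-\hat T^*q}+\eta|q|$ and $t_{ij}=\norm{g_i-g_j}$. For $t_{ij}>0$, let $q_{ij}$ be the shortest vector with $\Phi(g_i-g_j,q_{ij})\le t_{ij}/2$, and let
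\[
b_{ij}=\min\Big\{\xi,\Big\lfloor\frac{n\,t_{ij}^4}{2^{14}A^2|q_{ij}|^2}\Big\rfloor\Big\},\qquad
Z_{ij}=q_{ij}^\top p(W)\Big(Y-\frac{g_i(X)+g_j(X)}2\Big).
\]
If there is no such vector, put $b_{ij}=0$. Fix an order of the candidates. For $i$ before $j$, the test chooses $i$ if $b_{ij}=0$ or if $\med_{b_{ij}}(Z_{ij})>0$ on the fourth subsample. Otherwise it chooses $j$.

\emph{Step 5: selection.} Each candidate receives a handicap $\rho_i>0$, specified below. If $t_{ij}\le\rho_i\vee\rho_j$, the candidate with the smaller handicap beats the other. If $t_{ij}>\rho_i\vee\rho_j$, the test decides. With $\max\emptyset=0$, we set
\begin{equation}\label{est}
\hat h=g_{\hat\imath},\qquad \hat\imath\in\operatorname*{argmin}_i\Gamma_i,\qquad
\Gamma_i=\max\{t_{ij}:j\text{ beats }i\}.
\end{equation}
The damage done by wrong test decisions will be bounded by
\[
\cE(\rho)=\sum_{i,j:\ t_{ij}>\rho_i\vee\rho_j}t_{ij}^2e^{-b_{ij}},
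\]
which is computable from the first three subsamples. For $i=(\ell,m)$ we first try $\rho_i^{\rm I}=\kappa/(\sqrt n\,\hat\lambda_m)$, and we use these handicaps if $\cE(\rho^{\rm I})\le1/n$. Otherwise we use
\begin{equation}\label{rho2}
(\rho_i^{\rm II})^2=\eps\pi_m+\min_{q\in\R^N}\big\{16\,\Phi(g_i,q)^2+2^{10}A\eps F(|q|)\big\},
\end{equation}
where $F(s)=(1+s)\log(e+s)$ and $\pi_m=\big(1+|\log(m/(n\eps\hat\lambda_m^2))|\big)^2$.

The second handicap is small when $g_i$ is close to the image under $K^*$ of a small instrument. This protects us against bases that violate the link condition. The weights $\pi_m$ avoid an extra factor $\sqrt{\log\log n}$. Apart from the data, $\hat h$ uses only $\mu$, the library, the instrument functions and $A$. We have not tried to optimize the numerical constants.

\subsection{Risk bounds}

\begin{definition}\label{d-comp}
The library is \emph{compatible} with $K$, with constant $G$, if for all $\ell,\ell'$ and all powers of two $m$, every $f\in S_{\ell,m}+S_{\ell',m}$ can be written as $f=K^*\psi$ with $\norm\psi_W\le G\lambda_m^{-1}\norm f$.
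\end{definition}

For $L=1$ this follows from Assumption \ref{a-link}, with $G=M$; see \eqref{dual}. Put $\Lambda=\sqrt AM$, $k_n=\min\{k:\Lambda\lambda_k\le\theta_k\}$ and $\bar\theta=\theta_{k_n}$.

\begin{proposition}\label{p-oracle}
Let the model belong to $\cP(B)$ for some $B=(u_k)$ in the library. Put $e_m=\norm{h-\Pi_mh}$ and $\gamma_m^2=\sum_{k\le m}\lambda_k^{-2}\ip h{u_k}^2$. For $n\ge n_0$ and every power of two $m$ with $\lambda_m\ge\kappa^2\bar\theta$,
\[
\E\norm{\hat h-h}^2\le C\Big\{e_m^2+\frac{m+\kappa^2}{n\lambda_m^2}\Big\}
+C\Big\{\bar\theta^2\gamma_m^2+\eps F(\gamma_m)+\eps\log^2\frac m{n\eps\lambda_m^2}\Big\}.
\]
If $L\le n$ and the library is compatible with $K$, the second bracket can be omitted.
\end{proposition}

\begin{theorem}\label{t-upper}
For $n\ge n_0$, the estimator \eqref{est} satisfies the following bounds for every library $\cB$ of size $L$, uniformly over $\cP(\cB)$.
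\begin{enumerate}
\item[(1)] Mildly ill-posed case with $r>a>1/2$: if $\log L\le n^{1/(4a+1)}$, then
\[
\E\norm{\hat h-h}^2\le C\big(\delta_n+\sqrt{\log L/n}\big).
\]
\item[(2)] Mildly ill-posed case with $0<r\le a$: if $\log L\le n^\beta$ for a fixed $\beta<\min(1,2r)/(2r+2a+1)$, then $\E\norm{\hat h-h}^2\le C\delta_n$.
\item[(3)] Severely ill-posed case: if $\log L\le n^\beta$ for a fixed $\beta\in(0,1)$, then $\E\norm{\hat h-h}^2\le C\delta_n$ for all $r,a>0$.
\item[(4)] In either case, and for all $r,a>0$: if $L\le n$, then $\E\norm{\hat h-h}^2\le C\delta_n$ over the models for which the library is compatible with a given constant $G$. This covers $L=1$.
\end{enumerate}
\end{theorem}

If one basis is known to satisfy the link condition, libraries of every size can be treated. Let $\cP_1(\cB)$ consist of the models in $\cP(\cB)$ for which Assumption \ref{a-link} also holds for $B_1$.

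\begin{corollary}\label{c-main}
Let $\lambda_k=k^{-a}$ with $a>1/2$. Take $\mu$ and $p^N$ as in Example \ref{ex}, $A\ge4$ and $M\ge2^{a+3}$. The suprema below are over libraries of size $L$.
\begin{enumerate}
\item[(1)] For $L$ as in Theorem \ref{t-upper}(1) or (2), and so for all $r>0$ when $L\le n$,
\[
\sup_\cB\cR_n(\cP(\cB))\asymp\delta_n+\sqrt{\log L/n}.
\]
\item[(2)] For $r\ne a$ and all $1\le L\le\infty$,
\[
\sup_\cB\cR_n(\cP_1(\cB))\asymp\delta_n+\min\big\{\sqrt{\log L/n},\ n^{-2a/(4a+1)}\big\}.
\]
\item[(3)] $\cR_n(\cP(\cB))=O(\delta_n)$ holds for every fixed finite library if and only if $r\le a+1/2$.
\end{enumerate}
\end{corollary}

The last term in (2) is the value of $\delta_n$ at $r=a$. Smoothness up to the degree of ill-posedness can therefore be used without knowing the scale in which it holds. Smoothness beyond that degree helps only as far as the library is limited.

\section{More on the conditions}

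\subsection{A compatible library}

Let $\norm{Kg}_W\asymp\norm g_{H^{-a}}$, where $H^s$ is the periodic Sobolev scale on $[0,1]$. This is the convolution example of Chen and Rei\ss\ (2007, Section 6). By duality, compatibility is the inverse inequality $\norm f_{H^a}\le Cm^a\norm f$ on $S_{\ell,m}+S_{\ell',m}$.

Take finitely many periodic orthonormal spline wavelet bases with smallest degree $s\ge a$. Then $f\in H^s$, and $f$ is a piecewise polynomial of bounded degree on a uniform mesh of width $1/(2m)$. Scaling on each cell gives $\norm f_{H^s}\le Cm^s\norm f$, and interpolation gives the inequality for $H^a$. The degree of the splines can thus be chosen from the data at no cost in the rate.

\subsection{Operators that are not Hilbert--Schmidt}

The threshold $1/2$ for $a$ in Corollary \ref{c-main} cannot be lowered.

\begin{proposition}\label{p-small}
Let $\lambda_k=k^{-a}$ with $0<a\le1/2$, let $r>a$ and $n\ge n_0$.
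\begin{enumerate}
\item[(1)] If $L\le n$, then $\E\norm{\hat h-h}^2\le C\{\delta_n+(n^{-1}\log^2n)^{2a/(2a+1)}\}$ uniformly over $\cP(\cB)$.
\item[(2)] With $\mu,p^N,A,M$ as in Corollary \ref{c-main}, there is a library of two bases, depending on $n$, such that
\[
\cR_n(\cP_1(\cB))\ge cn^{-\beta_a},\qquad\beta_a=\max\Big\{\frac13,\frac{4a}{6a+1}\Big\}.
\]
\end{enumerate}
\end{proposition}

For $a<1/2$ we have $\beta_a<1/2$, so for large $r$ the risk is of larger order than $\delta_n+n^{-1/2}$. Unlike Theorem \ref{t-lower}, this bound uses that $K$ is unknown.

\section{Perspectives}

We have determined the worst-case cost of choosing the operator $B$ from the data in the mildly ill-posed Hilbert--Schmidt case, and shown that there is none in the severely ill-posed case. Two questions remain open. For $a\le1/2$ the bounds of Proposition \ref{p-small} do not match in general. For an individual library, compatibility is sufficient for a free choice, but we have not characterized the libraries for which the choice is free.

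\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following standard facts.
\begin{description}
\item[(F1)] There are absolute constants $c_0,c_1>0$ with this property. If $L\ge2$ laws have parameters at pairwise distance at least $s$, and pairwise Kullback--Leibler divergences at most $c_0\log L$, then the minimax squared error is at least $c_1s^2$. For two laws it suffices that $\mathsf H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2\le1$. See Tsybakov (2009, Theorems 2.2 and 2.5).
\item[(F2)] The cube $\{\pm1\}^D$ contains at least $e^{D/8}$ points at pairwise Hamming distance at least $D/4$. This follows from greedy packing and Hoeffding's inequality.
\item[(F3)] If $\operatorname{Var}Z\le\sigma^2$ with $\sigma>0$, then $\PP(|\med_b(Z)-\E Z|\ge8\sigma\sqrt{b/n})\le e^{-b}$. Indeed, each block has at least $n/(2b)$ observations, so by Chebyshev's inequality its mean deviates this much with probability at most $1/32$. At least half of the blocks do so with probability at most $2^b32^{-b/2}\le e^{-b}$.
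\item[(F4)] Let $\bar Z$ be the mean of $n$ i.i.d.\ centered $N\times N$ matrices with $\norm Z\le\varrho$ and $\norm{\E ZZ^\top}\vee\norm{\E Z^\top Z}\le\sigma^2$. Then $\PP(\norm{\bar Z}\ge t)\le2N\exp\{-nt^2/(2\sigma^2+2\varrho t/3)\}$. See Tropp (2012, Theorem 1.6).
\end{description}

In all lower bounds we use functions with $\sup|h|\le1$. As in Chen and Rei\ss\ (2007), we generate $Y=(Kh)(W)+V$, with $V$ standard normal and independent of $(X,W)$. Then $\E[U\,|\,W]=0$ and $\E[U^2\,|\,W]\le2$. For a fixed law of $(X,W)$, the divergence between the sample laws under $h$ and $h'$ is $n\norm{K(h-h')}_W^2/2$. The letter $\tau$ denotes a sufficiently small positive constant.

\begin{proof}[Proof of Theorem \ref{t-lower}]
Let $u_k$, $\Pi_m$ and $\norm\cdot_\lambda$ refer to $B_0$. Suppose that an orthogonal map $O$ satisfies
\begin{equation}\label{rot}
\norm{(O-I)g}_\lambda\le\tfrac12\norm g_\lambda\quad\text{for all }g.
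\end{equation}
Then $(2M_0)^{-1}\norm g_\lambda\le\norm{KOg}_W\le2M_0\norm g_\lambda$. This is Assumption \ref{a-link} for the basis $(Ou_k)$. Assumption \ref{a-first} does not involve the basis.

(1) Let $D=\lceil8(n/\log L)^{1/(4a)}\rceil$. The bound on $L$ gives $D\ge8\log L$. By (F2), the span of $u_{D+1},\dots,u_{2D}$ contains unit vectors $v_1,\dots,v_L$ at pairwise distance at least $1$. Put $\alpha=\frac12(2D)^{-a}$. Let $O_\ell$ be the rotation of the plane spanned by $u_1,v_\ell$ with
\[
O_\ell u_1=u_1\cos\alpha+v_\ell\sin\alpha,
\]
extended by the identity, and let $B_\ell=(O_\ell u_k)$. Condition \eqref{rot} holds because
\[
\norm{(O_\ell-I)g}_\lambda\le\norm{(O_\ell-I)g}\le\alpha\norm{\Pi_{2D}g}\le\tfrac12\norm g_\lambda.
\]

We check Assumption \ref{a-basic}(3). Since $|v_\ell|\le\sqrt{2A_0D}$ and $a>1/2$, we have $|O_\ell u_1|\le\frac32\sqrt{A_0}$. For $m\le D$ only the first function has changed, so $\sum_{k\le m}(O_\ell u_k)^2\le4A_0m$. For $m>D$ this sum is at most $\sum_{k\le m\vee2D}u_k^2\le2A_0m$.

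The function $h_\ell=\tau O_\ell u_1$ is bounded by $1$ and satisfies Assumption \ref{a-approx} for $B_\ell$. For $\ell\ne\ell'$ we have $h_\ell-h_{\ell'}=\tau(v_\ell-v_{\ell'})\sin\alpha$. Hence
\[
\norm{h_\ell-h_{\ell'}}^2\ge\tau^2\sin^2\alpha\ge c\sqrt{\log L/n},
\]
\[
n\norm{K(h_\ell-h_{\ell'})}_W^2\le\tau^2M_0^2nD^{-4a}\le\tau^2M_0^2\log L.
\]
Now apply (F1).

(2) Put $\alpha_j=\frac12\{(2j+1)2^{-j}\}^a$. As $a>1/2$, there is $j_0\ge3$ with $\sum_{j\ge j_0}2^j\alpha_j^2\le1$. For every $j\ge j_0$, let $O^\pm$ rotate the plane of $u_{2j+1},u_{2^j}$ by the angle $\pm\alpha_j$, and let it fix the remaining $u_k$. These planes involve disjoint indices. For $g$ in the $j$-th plane,
\[
\norm{(O^\pm-I)g}_\lambda\le\lambda_{2j+1}\alpha_j\norm g=\tfrac12\lambda_{2^j}\norm g\le\tfrac12\norm g_\lambda,
\]
so \eqref{rot} holds. Only planes with $2j+1\le m<2^j$ change the sum of the first $m$ squared basis functions. Therefore
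\[
\sum_{k\le m}(O^\pm u_k)^2\le2\sum_{k\le m}u_k^2+2\sum_{j\ge j_0}\alpha_j^2A_02^j\le4A_0m.
\]
Take the library $(O^+u_k),(O^-u_k)$. The functions $h^\pm=\tau(2j+1)^{-r}O^\pm u_{2j+1}$ satisfy Assumption \ref{a-approx} in their own bases. They are bounded by $1$ because $r>1/2$. Their difference is a multiple of $u_{2^j}$, and
\[
\norm{h^+-h^-}\asymp\tau j^{a-r}2^{-ja},\qquad\norm{K(h^+-h^-)}_W\le C\tau j^{a-r}2^{-2ja}.
\]
Choose the least $j\ge j_0$ with $j^{a-r}2^{-2ja}\le n^{-1/2}$. Then $j\asymp\log n$ and $j^{a-r}2^{-2ja}\asymp n^{-1/2}$. The divergence is at most $C\tau^2$, and the squared distance is of order $(\log n)^{a-r}n^{-1/2}$. Apply (F1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-classic}]
In the mildly ill-posed case take a power of two $D\asymp n^{1/(2r+2a+1)}$. Let $h_\omega=\tau D^{-r}\omega\chi_{D+1}$, where $\omega$ is a $\pm1$-valued step function on the $D$ dyadic cells. These functions are bounded by $1$, lie in the span of $\chi_{D+1},\dots,\chi_{2D}$, and satisfy Assumption \ref{a-approx}. By (F2), at least $e^{D/8}$ of them are pairwise $\tau D^{-r}$ apart. The divergences are at most $C\tau^2nD^{-2r-2a}\le C\tau^2D$. In the severely ill-posed case take $\pm\tau m^{-r}\chi_m$ with $m=\lceil(\log n)^{1/a}\rceil$. The divergence is at most $C\tau^2$. In both cases (F1) applies.
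\end{proof}

\begin{proof}[Proof of Proposition \ref{p-oracle}]
Let $B$ have index $*$ in the library, and let $S_m,\Pi_m$ refer to $B$. The hypothesis on $m$ gives $\bar\theta\le1$, hence $N_{k_n}\le n$.

\emph{Part 1: deterministic bounds.} For any $N$, define $T_Ng=\E[p^N(W)g(X)]$. Assumption \ref{a-basic}(2) gives $A^{-1/2}\norm{Q_NKg}_W\le|T_Ng|\le A^{1/2}\norm{Kg}_W$. With the link condition we get, for every $k$,
\begin{equation}\label{Tbounds}
\norm{T_N(I-\Pi_{k-1})}\le\Lambda\lambda_k,\qquad
|T_Ng|\ge\Big(\frac{\lambda_k}\Lambda-\norm{(I-Q_N)K}\Big)\norm g\quad(g\in S_k).
\end{equation}
In particular $s_k(T_N)\le\Lambda\lambda_k$.

For $f\in S_k$ put $\gamma(f)^2=\sum_{j\le k}\lambda_j^{-2}\ip f{u_j}^2$. Then $|\ip fg|\le\gamma(f)\norm g_\lambda\le M\gamma(f)\norm{Kg}_W$ for all $g$. The Riesz representation theorem, applied to $Kg\mapsto\ip fg$, yields
\begin{equation}\label{dual}
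f=K^*\psi,\qquad\norm\psi_W\le M\gamma(f)\le M\lambda_k^{-1}\norm f.
\end{equation}

Let $j=\lfloor\kappa/M\rfloor$, so that $N_k\ge Mjk$. By \eqref{decay}, for $n\ge n_0$ we have $\Lambda\lambda_{jk}\le\lambda_k/(2\Lambda)$ for all $k$. Assumption \ref{a-first} and \eqref{Tbounds} then give
\begin{equation}\label{tails}
\norm{(I-Q_{N_k})K}\vee\norm{T_{N_k}(I-\Pi_{N_k})}\le\lambda_k/(2\Lambda).
\end{equation}

\emph{Part 2: the estimated operator.} The matrix of $\hat T_{\ell,k}$ in the basis $B_\ell$ is a mean of rank-one matrices. By Assumption \ref{a-basic}, (F4) applies to their centered versions with $\varrho=2AN_k$ and $\sigma^2=A^2N_k$. For $k\le k_n$ we have $\theta_k\le1$, so
\begin{equation}\label{bern}
\PP\big(\norm{\hat T_{\ell,k}-T_{N_k}\Pi_{\ell,N_k}}\ge\theta_k\big)\le2ne^{-16\xi}.
\end{equation}
With probability at least $1-n^{-6}$, none of these deviations occurs for $\ell\le L$ and $k\le k_n$. We work on this event.

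For $k=k_n$ and every $\ell$, we have $s_k(\hat T_{\ell,k})\le\Lambda\lambda_k+\theta_k\le2\theta_k$. So the search in Step 1 stops at some $\hat k\le k_n$. By \eqref{Tbounds} and \eqref{tails},
\[
2\theta\ge s_{\hat k}(\hat T_*)\ge\lambda_{\hat k}/(2\Lambda)-\theta.
\]
Both norms in \eqref{tails} are thus at most $3\theta$ for $k=\hat k$. Writing $T=T_N$, we obtain $\norm{\hat T_*-T}\le4\theta$.

Given the first subsample, each variable $q^\top p(W)v(X)$ in Step 2 has mean $q^\top Tv$ and second moment at most $A^2N$. By (F3), all the medians are within $\theta$ of their means, except with probability at most $L^2e^{-\xi}\le n^{-6}$. The criterion in Step 2 is then at most $5\theta$ at $\hat T_*$, and hence at $\hat T$. The pair $(q,v)$ chosen for these two operators shows that $\norm{\hat T-\hat T_*}\le10\theta$.

We have found an event $\Omega$ of probability at least $1-2n^{-6}$, determined by the first two subsamples, on which
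\begin{equation}\label{good}
\hat k\le k_n,\qquad\norm{\hat T-T}\le\eta,\qquad\norm{(I-Q_N)K}\le3\theta.
\end{equation}
Since $\norm{\hat h-h}\le n+R$, the complement of $\Omega$ contributes $O(n^{-4})$ to the risk. From now on we condition on the first two subsamples and assume that $\Omega$ holds.

We record two consequences of \eqref{good}. First, \eqref{Tbounds} gives $\lambda_k/\Lambda-2\eta\le\hat\lambda_k\le\Lambda\lambda_k+\eta$ for all $k$. Hence
\begin{equation}\label{sv}
(2\Lambda)^{-1}\lambda_k\le\hat\lambda_k\le2\Lambda\lambda_k\qquad(k\in\cM).
\end{equation}
The given $m$ satisfies $\lambda_m\ge\kappa^2\eta/14$, so it belongs to $\cM$ for $n\ge n_0$.

Second, let $f=K^*\psi$ and define $q$ by $q^\top p=Q_N\psi$. Then $T^*q=K^*Q_N\psi$, so $\norm{f-T^*q}\le3\theta\norm\psi_W$. Consequently
\begin{equation}\label{cert}
|q|\le\sqrt A\norm\psi_W,\qquad\Phi(f,q)\le3\theta\norm\psi_W+2\eta|q|\le3\sqrt A\,\eta\norm\psi_W.
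\end{equation}

\emph{Part 3: the good candidate.} Let $o=(*,m)$ and $f=\Pi_mh$. Put $\tilde Tg=\E^{(3)}[p(W)g(X)]$. As in \eqref{bern}, with probability at least $1-n^{-6}$ the operators $\tilde T$ and $T$ differ by at most $\theta$ on $S_N$. For $g\in S_m$ we have $\Xi_o\hat Tg=\hat Tg$, so on this event
\[
|\Xi_o\tilde Tg|\ge|\hat Tg|-(\eta+\theta)\norm g\ge(\lambda_m/\Lambda-4\eta)\norm g\ge\lambda_m\norm g/(2\Lambda).
\]
Let $y=\Xi_o\E^{(3)}[p(W)(Y-f(X))]$. Since $\norm f\le R\le n$, the definition of $g_o$ gives $|\Xi_o\tilde T(g_o-f)|\le2|y|$. Thus $\norm{g_o-f}\le4\Lambda|y|/\lambda_m$ on the event.

By \eqref{Tbounds}, $|\E y|\le|T(h-f)|\le\Lambda\lambda_me_m$. Since $\E|\Xi_op(W)|^2\le Am$ and $Y-f(X)=U+(h-f)(X)$,
\[
\E|y-\E y|^2\le2A^2(m+Ne_m^2)/n.
\]
Finally $A^2N/n\le\theta^2\le\lambda_m^2$, and the exceptional event contributes $O(n^{-4})$. Therefore
\begin{equation}\label{cand}
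\E\norm{g_o-h}^2\le C\{e_m^2+m/(n\lambda_m^2)\}.
\end{equation}

\emph{Part 4: the selection rule.} Condition also on the third subsample. Fix a pair with $t=t_{ij}>0$, and suppose that $\norm{g_i-h}\le t/12$. We claim that the test chooses $j$ with probability at most $e^{-b_{ij}}$. We may assume $b=b_{ij}\ge1$. Write $q=q_{ij}$ and $d=g_i-g_j$. By \eqref{good}, $\norm{d-T^*q}\le\Phi(d,q)\le t/2$. Hence $\ip{T^*q}d\ge t^2/2$ and $\norm{T^*q}\le3t/2$, so
\[
\E Z_{ij}=\ip{T^*q}{h-g_i+d/2}\ge t^2/4-t^2/8=t^2/8.
\]
As $\norm{h-g_i+d/2}\le t$, we have $\E Z_{ij}^2\le\sigma^2:=2A^2|q|^2(1+Nt^2)$. Now use the definition of $b$, together with $|q|\le t/(2\eta)$ and $\eta^2\ge2^{12}A^2N\xi/n$:
\[
\frac{b\sigma^2}n\le2^{-13}t^4+\frac{A^2N\xi t^4}{2n\eta^2}\le2^{-12}t^4.
\]
So $8\sigma\sqrt{b/n}\le t^2/8$, and (F3) proves the claim. The order of $i$ and $j$ is immaterial, because $Z_{ji}=-Z_{ij}$ and (F3) is two-sided.

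If $j$ beats $o$ by handicap, then $t_{oj}\le\rho_o$. Applying the claim to the tested pairs with $t_{oj}\ge12\norm{g_o-h}$ gives
\[
\E\Gamma_o^2\le\rho_o^2+144\norm{g_o-h}^2+\cE(\rho).
\]
If $\hat\imath\ne o$, one of the two beats the other, so $t_{\hat\imath o}\le\Gamma_{\hat\imath}\vee\Gamma_o=\Gamma_o$. Conditionally on the first three subsamples, we thus have
\begin{equation}\label{select}
\E\norm{\hat h-h}^2\le290\norm{g_o-h}^2+2\rho_o^2+2\cE(\rho).
\end{equation}
There are at most $Ln$ candidates, so also
\begin{equation}\label{crude}
\sum_{i,j}t_{ij}^2e^{-\xi}\le4L^2n^4(nL)^{-6}\le1/n.
\end{equation}

\emph{Part 5: the first handicaps.} When $\rho^{\rm I}$ is used, $\cE(\rho^{\rm I})\le1/n$, and $\rho_o^2\le C\kappa^2/(n\lambda_m^2)$ by \eqref{sv}. Then \eqref{cand} and \eqref{select} give the first bracket of the proposition.

Suppose that the library is compatible and $L\le n$, so that $\xi\le12\kappa$. Take a pair with $t=t_{ij}>\rho^{\rm I}_i\vee\rho^{\rm I}_j$, and let $k\in\cM$ be the larger of its two dimensions. Definition \ref{d-comp}, \eqref{sv} and \eqref{cert} provide $q$ with
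\[
|q|\le Ct/\hat\lambda_k,\qquad\Phi(g_i-g_j,q)\le C\eta t/\hat\lambda_k\le Ct/\kappa\le t/2.
\]
Hence $nt^4/|q_{ij}|^2\ge cnt^2\hat\lambda_k^2\ge c\kappa^2$, and $b_{ij}=\xi$ for $n\ge n_0$. By \eqref{crude}, $\rho^{\rm I}$ is always used on $\Omega$. This proves the last assertion of the proposition.

\emph{Part 6: the second handicaps.} Let $q_i$ attain the minimum in \eqref{rho2}. Take a pair with $t=t_{ij}>\rho^{\rm II}_i\vee\rho^{\rm II}_j$, and put $s=|q_i|\vee|q_j|$. The triangle inequality gives $\Phi(g_i-g_j,q_i-q_j)\le t/2$, so $|q_{ij}|\le2s$. By \eqref{rho2},
\[
z:=\frac{t^2}{2^{10}A\eps(1+s)}\ge\log(e+s)\ge1.
\]
It follows that $t^2/\eps\le2^{10}Ae^{2z}$, and that
\[
\frac{nt^4}{2^{14}A^2|q_{ij}|^2}\ge16z^2\log(2L)\ge2\log L+8z.
\]
Therefore $e^{-b_{ij}}\le e^{-\xi}+CL^{-2}(\eps/t^2)^4$. If $k,k'$ are the dimensions of the two candidates, then $t^2/\eps\ge\pi_k\vee\pi_{k'}\ge1$. So
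\[
t^2e^{-b_{ij}}\le t^2e^{-\xi}+\frac{C\eps}{L^2\pi_k\pi_{k'}}.
\]
The ratio $k/\hat\lambda_k^2$ at least doubles when $k$ doubles, so $\sum_{k\in\cM}\pi_k^{-1}\le C$. Summing over pairs and using \eqref{crude}, we get $\cE(\rho^{\rm II})\le C\eps$.

It remains to bound $\rho_o^{\rm II}$. Apply \eqref{dual} and \eqref{cert} to $f=\Pi_mh$. This gives $q$ with $|q|\le\Lambda\gamma_m$ and $\Phi(g_o,q)\le\norm{g_o-f}+C\bar\theta\gamma_m$. Using $\norm{g_o-f}\le\norm{g_o-h}$, \eqref{sv} and $F\ge1$, we obtain
\[
(\rho_o^{\rm II})^2\le C\Big\{\norm{g_o-h}^2+\bar\theta^2\gamma_m^2+\eps F(\gamma_m)+\eps\log^2\frac m{n\eps\lambda_m^2}\Big\}.
\]
Insert these bounds in \eqref{select}, take expectations and use \eqref{cand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-upper} and of Proposition \ref{p-small}(1)]
\emph{Mildly ill-posed case.} Here $\bar\theta\asymp(\kappa\xi/n)^{a/(2a+1)}$. Summing Assumption \ref{a-approx} over dyadic blocks gives
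\begin{equation}\label{gam}
\gamma_m^2\le C\sum_{j\ge0:\,2^j\le m}2^{2j(a-r)}.
\end{equation}
Put $\Delta=\delta_n$ in part (4), and $\Delta=\delta_n+\eps$ otherwise. Choose a power of two $m\asymp(n\Delta)^{1/(2a+1)}$. Then $m/(n\lambda_m^2)\asymp\Delta$, $e_m^2\le C\delta_n$ and $\kappa^2\le m$. The first bracket of Proposition \ref{p-oracle} is thus $O(\Delta)$. Outside part (4), so is the last term of the second bracket, since $\Delta\ge\eps$. Moreover
\[
\bar\theta/\lambda_m\asymp(\kappa\xi\Delta)^{a/(2a+1)}.
\]
The condition $\lambda_m\ge\kappa^2\bar\theta$ therefore holds as soon as $\xi\Delta=O(n^{-c})$ for some $c>0$. This is clear when $L\le n$, which proves (4) in this case.

In (1), the case $L=1$ follows from (4). For $L\ge2$ we have $\eps\asymp\sqrt{\log L/n}$. Both $\delta_n$ and $\eps$ are $O(n^{-2a/(4a+1)})$, so $\xi\Delta\le Cn^{(1-2a)/(4a+1)}$, and the exponent is negative. By \eqref{gam}, $\gamma_m\le C$. Since $\xi\le C\kappa\log(2L)$, we have $\bar\theta^2\le C(\kappa\eps)^{4a/(2a+1)}\le C\eps$, because $4a/(2a+1)>1$. This proves (1).

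In Proposition \ref{p-small}(1) we again have $\gamma_m\le C$. The risk is then $O(\delta_n+\eps+\bar\theta^2)$, and both $\eps$ and $\bar\theta^2$ are $O((\kappa^2/n)^{2a/(2a+1)})$.

In (2), let $m_0=n^{1/(2r+2a+1)}$. The bound on $\beta$ gives
\[
\eps\le\eps m_0^{a-r}=\delta_n\sqrt{\log(2L)/m_0}=O(n^{-c}\delta_n),\qquad\xi\delta_n=O(n^{-c}).
\]
So $\Delta\asymp\delta_n$ and $m\asymp m_0$. By \eqref{gam}, $\gamma_m^2\le C\kappa m^{2(a-r)}$. Hence $\eps F(\gamma_m)=o(\delta_n)$ and $\bar\theta^2\gamma_m^2\le C\kappa(\bar\theta/\lambda_m)^2\delta_n=o(\delta_n)$.

\emph{Severely ill-posed case.} Here $k_n\le C(\log n)^{1/a}$. Both $\bar\theta$ and $\eps$ are thus at most $n^{-(1-\beta)/2}$ times a power of $\log n$. Let $m$ be the largest power of two with $\lambda_m\ge n^{-(1-\beta)/4}$. Then $\lambda_m\ge\kappa^2\bar\theta$, $m\asymp(\log n)^{1/a}$ and $\gamma_m\le R/\lambda_m$. So $e_m^2\le C\delta_n$, and all other terms in Proposition \ref{p-oracle} are $O(n^{-c})$. This proves (3) and the rest of (4).
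\end{proof}

\begin{proof}[Proof of Corollary \ref{c-main}]
For the lower bounds, use either $L$ copies of $B_0$ with Lemma \ref{l-classic}, or the library of Theorem \ref{t-lower}(1), whichever gives more. If $\log L>n^{1/(4a+1)}$, take the library of size $\lfloor\exp(n^{1/(4a+1)})\rfloor$ and repeat its members. All the models used lie in $\cP_1(\cB)$. With Theorem \ref{t-upper}, this proves (1).

For the upper bound in (2), take a model in $\cP(B_\ell)\cap\cP_1(\cB)$. By \eqref{dual}, $\Pi_{\ell,m}h=K^*\psi$ with $\norm\psi_W\le M\gamma_m$. The link condition for $B_1$ gives $\norm{(I-\Pi_{1,m})K^*}\le M\lambda_{m+1}$. Since $r\ne a$, \eqref{gam} yields
\[
\norm{h-\Pi_{1,m}h}\le e_m+M^2\lambda_{m+1}\gamma_m\le C(m+1)^{-\min(r,a)}.
\]
By Theorem \ref{t-upper}(4), the estimator built on $B_1$ alone has risk $O(\delta_n+n^{-2a/(4a+1)})$. This suffices unless $r>a$ and $\log L\le n^{1/(4a+1)}$, and then Theorem \ref{t-upper}(1) applies.

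Finally, $\delta_n\ge n^{-1/2}$ exactly when $r\le a+1/2$. So (3) follows from (1) and Theorem \ref{t-lower}(2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-small}(2)]
We compare two mixtures cell by cell, in the manner of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Start from Example \ref{ex}(1). Take a power of two $D$ with $D^{-2a}\asymp n^{-\beta_a}$. Put $v=\chi_{D+1}$, $\sigma=\sigma_{D+1}\le1/4$ and $\alpha=\frac12(2D)^{-a}$. For a $\pm1$-valued step function $\omega$ on the $D$ dyadic cells, define the conditional density
\[
f_\omega(x\,|\,w',\zeta)=f_0(x\,|\,w')+\sigma v(x)\{\zeta\omega(w')-v(w')\}\ge\tfrac14.
\]
The law of $X$ remains uniform. The new operator maps $v$ to $\sigma\zeta\omega(W')$ and acts on the other $\chi_k$ as before. The images of the $\chi_k$ are still orthogonal with norms $\sigma_k$, and the first $k$ of them lie in the span of $p^{2k}$. So Assumptions \ref{a-link} and \ref{a-first} hold for $B_0$ with constant $M_0$.

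Let the library consist of the two rotations of $B_0$ by $\pm\alpha$ in the plane of $\chi_1,v$. They satisfy \eqref{rot}, and their elements are bounded by $\sqrt2$. Put $h^\pm=\tau(\cos\alpha\pm v\sin\alpha)$, so that
\[
Y=\tau\cos\alpha\pm\tau\sigma\zeta\omega(W')\sin\alpha+V.
\]
All these models belong to $\cP_1(\cB)$. Let $\bar P^\pm$ be the sample law under $h^\pm$, averaged over uniformly distributed $\omega$.

Condition on the instruments, whose law is the same in all the models. Under both mixtures the cells are independent. Consider a cell with $k$ observations. Let $P_\pm$ be the law of its regressors when $\omega=\pm1$ on the cell, and $P'_\pm$ the corresponding law of its responses under $h^+$. Passing to $h^-$ interchanges $P'_+$ and $P'_-$. Write $P_\pm=(1\pm\phi)P_0$ and $P'_\pm=(1\pm\phi')P_0'$, where $P_0,P_0'$ are the averages. The two mixtures on the cell are then $(1\pm\phi\phi')\,P_0\otimes P_0'$.

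For $|x|\le1$ we have $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$. The squared Hellinger distance on the cell is therefore at most
\[
2\int\phi^2\,dP_0\int\phi'^2\,dP_0'\le2\,\mathsf H^2(P_+,P_-)\,\mathsf H^2(P'_+,P'_-)\le2\,(4k\sigma^2)(2k\tau^2\sigma^2\alpha^2).
\]
The last step uses $f_\omega\ge1/4$, the normality of $V$, and the subadditivity of $\mathsf H^2$ over products. The expected sum of the squared cell counts is at most $n+n^2/D$. Summing over cells and averaging over the instruments gives
\[
\mathsf H^2(\bar P^+,\bar P^-)\le C\tau^2D^{-6a}(n+n^2/D)\le C\tau^2,
\]
by the definition of $\beta_a$. The functions $h^\pm$ do not depend on $\omega$, and $\norm{h^+-h^-}^2\asymp n^{-\beta_a}$. Applying (F1) to the two mixtures completes the proof.
\end{proof}

\end{document}
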